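# Assistance by Shortcuts with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many assistants offer shortcuts to a user who is navigating toward a hidden goal. The known guarantees for helper action MDPs bound the number of offers that the user refuses, but not the number of clicks that the user makes. In this paper, we ask how many clicks are needed in an arbitrary environment. We first show that standard myopic heuristics can need a number of clicks linear in the number of goals, even on trees. We then show that one shortcut per click, chosen from the history, gives expected regret at most $3.42\mathcal H+1$ in every directed graph, where $\mathcal H$ is the entropy of the goal distribution. With $k$ shortcuts the bound becomes $(2+o(1))\mathcal H/\log k$, and the constant 2 is optimal. Finally, for stochastic environments with $n$ goals and at most $b$ outcomes per action, we show that the optimal expected number of clicks is $\Theta(\lceil b/k\rceil\log n/\log(k+b))$ in the worst case, for all $n\ge 3(k+b)$.

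## 1. Introduction

A shortcut is one of the simplest forms of assistance: the system proposes a destination, and the user may take it or ignore it. Fern, Natarajan, Judah, and Tadepalli (2014) studied such a system, the folder predictor of Bao, Herlocker, and Dietterich (2006), within their framework of hidden goal MDPs (HGMDPs). They found experimentally that revising the shortcuts after every click reduces the user's effort. For the subclass of helper action MDPs (HAMDPs), they also proved that a myopic assistant is refused at most $\mathcal H$ times in expectation.

The theorem and the experiment measure different things. An assistant that always proposes the next folder along a long path may never be refused, and yet it saves no clicks. This suggests a question: *does an entropy bound hold for the total number of clicks, however large the environment and however distant the goal?*

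The assistant has two sources of evidence, and neither suffices alone. The agent's own moves reveal a direction, which is useless on a directed cycle. Its response to an offer compares two states, which on a star may eliminate only one or two leaves. Moreover, the assistant cannot place the agent at an informative state, because the agent refuses any shortcut that does not help it.

Our first contribution is to formalize the question and to show that three heuristics of Fern et al. have linear regret on trees.

Our second contribution is a positive answer for every deterministic environment. We give an efficient policy that offers one shortcut at a time and eliminates a third of the goal probability in every two clicks. Entropy bounds for shortcuts were previously known for trees and, with an extra logarithmic factor, under doubling assumptions. In general graphs, shortcuts that depend only on the current state cannot guarantee even a polylogarithmic bound (Section 4).

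Our third contribution is the asymptotically exact value of a larger menu. With $k$ shortcuts, arbitrary directed graphs have the same leading constant as trees.

Our final contribution is to determine the worst-case number of clicks in stochastic environments, up to a constant factor and for all menu sizes. Unlike the number of refusals in a HAMDP, it grows almost linearly with the number of outcomes of an action.

Section 2 defines the model and Section 3 analyzes it. We close with related work and open problems.

## 2. Shortcut Markov Decision Processes

We consider an agent that knows how to reach its goal unaided. Before each of its moves, the assistant displays a menu of states. The agent either jumps to one of them or takes an ordinary action, and both choices cost one click.

Formally, a *shortcut MDP* (SCMDP) has a finite set $W$ of world states, an initial state $s_0$, and finitely many agent actions in each state. Transition probabilities do not depend on the goal, and each action has at most $b$ possible outcomes. The case $b=1$ is a directed graph. A hidden goal $g$ is drawn from a distribution $I_G$ with full support on a finite set $G$. Each goal has a set of target states, not containing $s_0$, and the episode ends when the agent enters one. Let $J_g(s)$ be the optimal expected number of actions needed to reach a target of $g$ from $s$ without assistance. We assume that it is finite.

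A menu is a set $M\subseteq W$ of at most $k$ states. The agent's *options* are its own actions and the shortcuts in $M$. The *value* of an option is the expectation of $J_g$ at the resulting state, and the agent picks an option of least value. By the Bellman equation, its best own action at $s$ has value $J_g(s)-1$. This gives two rules:

- If the agent **accepts** $u\in M$, then $J_g(u)\le J_g(s)-1$, and $u$ minimizes $J_g$ over $M$.
- If the agent **refuses** the menu, then $J_g(s)-1\le J_g(u)$ for all $u\in M$, and it takes an action of value $J_g(s)-1$.

The assistant knows the model and observes the chosen options and their outcomes. An oracle assistant that knows $g$ offers a target and needs one click. The *regret* of an episode is therefore its number of clicks minus one.

Three aspects of this formulation deserve comment.

- **Optional Help:** The agent never has to take a shortcut, and it does not plan for future ones. This follows the simulated user of Fern et al., except that their interface opens the first recommendation automatically.
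- **Ties:** Our upper bounds allow ties to be broken by any unknown rule that depends on the goal and the observed history. With a fixed memoryless rule, an SCMDP is an HGMDP. We call the agent *deterministic* if the action it takes on refusing is a known function of the state and the goal.
- **Form of the Bounds:** Logarithms are base 2. We state bounds for each goal in terms of $\ell(g)=\log(1/I_G(g))$, whose expectation is $\mathcal H=\mathcal H(I_G)$. Running a policy with the uniform prior replaces $\ell(g)$ by $\log|G|$.

## 3. Theoretical Analysis

We begin with the myopic heuristics. We then treat deterministic environments with one shortcut and with many, and finally turn to stochastic environments.

### 3.1 Myopic Heuristic Analysis

Three heuristics of Fern et al. apply directly to an SCMDP with $k=1$. The *coarsened posterior* heuristic maximizes the prior mass of the consistent goals for which the offer is acceptable. The $Q_{MDP}$ heuristic minimizes the expected number of clicks, supposing that the goal is revealed after the next one. The *rollout* heuristic minimizes it supposing that no further help is given.

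**Theorem 1.** *For each of these heuristics and each $n\ge2$, there is an undirected tree with $n$ equally likely goals on which its expected regret is $(n-1)/2$.*

*Proof.* For the coarsened posterior, take a path $v_0,\dots,v_n$ with start $v_0$ and goals $v_1,\dots,v_n$. At $v_j$, the only offer acceptable to all remaining goals is $v_{j+1}$. The agent therefore advances one edge per click.

For the other two, take a path of $n$ edges from $s_0$ to a hub. Attach $n$ legs of length $L=2n^2+2$ to the hub, with a goal at each tip. While the agent is on the initial path, $Q_{MDP}$ offers a remaining tip, since nothing else can end the episode immediately.

Rollout does the same. The most probable tip saves at least $(L-1)/n>2n$ clicks in expectation. A state more than $n$ edges into a leg helps only that leg's goal, and helps it less than the tip does. Every other state saves at most $2n$ clicks.

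Wrong tips are refused, so both heuristics try the tips one at a time. All three heuristics thus use $(n+1)/2$ clicks on average. □

Three clicks suffice on the second tree: offer the hub, watch one move, and offer the tip. The hub is valuable because of what the agent reveals there.

### 3.2 A Single Shortcut

In general the assistant needs a way to make the agent reveal something. The following notion captures this.

**Definition 1.** *Let $p$ be a distribution on $G$. A $\theta$-test for $p$ is a plan for the next few clicks with the following property. Whatever responses are observed, either the episode ends or the goals consistent with those responses have $p$-mass at most $\theta$.*

**Lemma 1.** *Let $\theta<1$. If a $\theta$-test of at most $c$ clicks exists for every distribution and current state, then some assistant has regret at most $c\,\ell(g)/\log(1/\theta)+c-1$.*

*Proof.* Repeatedly run a test for the prior conditioned on the consistent goals. If the episode survives $i$ tests, then $I_G(g)\le\theta^i$. The episode uses at most $c(i+1)$ clicks for the largest such $i$. □

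**Theorem 2.** *Every SCMDP with $b=k=1$ has a deterministic assistant with regret at most*
$$\frac{2\,\ell(g)}{\log(3/2)}+1\;\le\;3.42\,\ell(g)+1 .$$
*If the agent is deterministic, the bound improves to $2\,\ell(g)+1$.*

*Proof.* The idea is to follow the moves on which most goals agree. Either we reach a state where the agreement ends, or we go around a cycle. No goal can improve all the way around a cycle, so the goals must disagree about some pair of its states.

Let $\theta=2/3$, or $\theta=1/2$ for a deterministic agent. By Lemma 1 it suffices to find a two-click $\theta$-test for a given distribution $p$ and current state $s$.

Let $G(x,y)$ be the set of goals for which an agent that refuses at $x$ may move to $y$. These goals satisfy $J_g(y)=J_g(x)-1$. Define
$$B(x)=\{g: J_g(x)\le J_g(s)-1\},\qquad X=\{x: p(\{g:J_g(x)<J_g(s)-1\})>\theta\}.$$
The definitions give
$$p(B(x)\cap G(x,y))>\theta\ \Longrightarrow\ y\in X. \tag{1}$$
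If we offer a state of $X$ at $s$ and it is refused, the consistent goals have mass less than $1-\theta\le\theta$, and the test is complete. We consider three cases.

*Case 1: $X$ is empty.* Offer nothing for two clicks. If the agent moves to $x$ and then to $y$, its goal lies in $B(x)\cap G(x,y)$. By (1) this set has mass at most $\theta$.

*Case 2: some $x\in X$ has $p(B(x)\cap G(x,y))\le\theta$ for all $y$.* Offer $x$, and then offer nothing. If the agent accepts and then moves to $y$, its goal lies in $B(x)\cap G(x,y)$.

*Case 3: neither holds.* By (1), every $x\in X$ has a successor $y\in X$ with $p(G(x,y))>\theta$. Following successors yields a cycle $x_0,x_1,\dots,x_m=x_0$ in $X$. Let
$$L_j=\{g:J_g(x_j)\le J_g(x_0)\}.$$
Then $p(L_0)=1$. Also $p(L_{m-1})<1-\theta$, because $L_{m-1}$ is disjoint from $G(x_{m-1},x_0)$. Hence there is an index $j$ with
$$p(L_j)\ge1-\theta>p(L_{j+1}).$$
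Offer $x_j$, and if it is accepted, offer $x_0$.

If $x_0$ is accepted, the goal lies outside $L_j$, which leaves mass at most $\theta$. If $x_0$ is refused, the goal lies in $Y=\{g:J_g(x_j)-1\le J_g(x_0)\}$. Write $K=G(x_j,x_{j+1})$. Since $Y\cap K\subseteq L_{j+1}$ and $p(K)>\theta$,
$$p(Y\cap K)<1-\theta\qquad\text{and}\qquad p(Y\setminus K)<1-\theta .$$
For $\theta=2/3$ this gives $p(Y)<2/3$. For a deterministic agent, the observed move shows whether the goal is in $K$, so the remaining mass is less than $1/2$. □

Once the distances $J_g$ are computed, each test can be found in time proportional to $|G|$ times the size of the graph. The policy also tolerates mistakes, by the weighting technique of Littlestone and Warmuth (1994).

**Corollary 1.** *Let $b=k=1$. There is an assistant whose regret is at most $8(\ell(g)+E)+1$ in any episode in which the agent picks a suboptimal option $E$ times. The assistant need not know $E$.*

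*Proof.* Start with weights $I_G$, and repeatedly run a $2/3$-test for the normalized weights. After each test, halve the weights of the goals inconsistent with it. This multiplies the total weight by at most $5/6$. The true goal keeps weight at least $2^{-E}I_G(g)$, so the episode survives at most $(\ell(g)+E)/\log(6/5)\le4(\ell(g)+E)$ tests. □

The constant 2 in Theorem 2 is not far from the best possible.

**Theorem 3.** *For every $h\ge1$ there is an SCMDP with $b=k=1$, a deterministic agent and $4^h$ goals in which every deterministic assistant has worst-case regret at least $\frac32\log|G|-1$.*

Appendix A contains the construction.

### 3.3 Larger Menus

We now view goals as voters and states as candidates. A good menu is one that no single state beats for many voters. After seeing such a menu the agent moves to a state at least as good as all its entries, and one click later it is at a strictly better state. Few goals can explain this.

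**Lemma 2** (Charikar, Lassota, Ramakrishnan, Vetta, & Wang, 2025). *For every distribution $p$ on $G$ and every $j\ge1$, there is a nonempty set $M$ of at most $j$ states such that for every $w\in W$,*
$$p(\{g: J_g(w)<\min_{u\in M}J_g(u)\})\le 10/j .$$

Their Theorem 2 states that every election with strict rankings has a committee of size $j$ such that less than a $9.8217/j$ fraction of the voters prefer any given candidate to all its members. The form above follows by breaking ties in each $J_g$, cloning voters to represent rational weights, and passing to a limit.

Using Lemma 2 directly reduces the mass by a factor of $k/10$ in two clicks. We obtain a factor of $(1-o(1))k$ by spending only a small part of the menu on the committee and letting successive tests overlap.

**Theorem 4.** *Let $b=1$ and $1\le j\le k$, and suppose that $\rho=10/j+(k-j+1)^{-1/2}<1$. Then some deterministic assistant has regret at most $\ell(g)/\log(1/\rho)$. For large $k$, the choice $j=\lceil k^{3/4}\rceil$ gives expected regret at most*
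$$\frac{2\,\mathcal H(I_G)}{\log k-O(k^{-1/4})}.$$

*Proof.* Let $s_t$ be the state after $t$ clicks. The assistant maintains sets of goals $R_t$, starting from $R_0=G$. Write $r_t=I_G(R_t)$.

For click $t+1$, apply Lemma 2 to the prior conditioned on $R_t$ to obtain a set $M_t$ of at most $j$ states. If $R_t$ is empty, take any single state. Define
$$A_t(w)=\{g\in R_t:J_g(w)<\min_{u\in M_t}J_g(u)\},$$
so that $I_G(A_t(w))\le10r_t/j$ for every $w$.

Add $k-j$ further states to the menu greedily, each time choosing $w$ so that $A_t(w)$ covers the most uncovered mass. Let $U_t$ be the union of the chosen sets. For any $w$, each of the $k-j$ increments has mass at least that of $A_t(w)\setminus U_t$. These $k-j+1$ sets are disjoint, so
$$I_G(A_t(w)\setminus U_t)\le r_t/(k-j+1).$$
After the click, set
$$R_{t+1}=A_t(s_{t+1})\ \cup\ \big(A_{t-1}(s_{t+1})\setminus U_{t-1}\big),$$
omitting the second term when $t=0$. Then $r_0=1$, $r_1\le\rho$, and
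$$r_{t+1}\le\frac{10}{j}\,r_t+\frac{r_{t-1}}{k-j+1}.$$
Since $\rho^2\ge10\rho/j+1/(k-j+1)$, induction gives $r_t\le\rho^t$.

Suppose that the true goal $g$ lies in $R_t$ and that two more clicks are made. The state $s_{t+1}$ is at least as good for $g$ as every menu entry. If $g\in U_t$, it follows that $g\in A_t(s_{t+1})\subseteq R_{t+1}$. If $g\notin U_t$, then $J_g(s_{t+2})<J_g(s_{t+1})$ implies $g\in A_t(s_{t+2})\setminus U_t\subseteq R_{t+2}$.

Thus an episode of $N$ clicks has $g\in R_{N-1}\cup R_N$. This gives $I_G(g)\le\rho^{N-1}$, which is the first claim. For $j=\lceil k^{3/4}\rceil$ we have $\rho=k^{-1/2}(1+O(k^{-1/4}))$, which gives the second. □

For fixed $k$, enumerating committees makes this policy run in polynomial time.

The proofs of Theorems 2 and 4 use only that $J_g(s)-1$ is the least value among the neighbors of $s$ and is smaller than $J_g(s)$. They therefore apply to an agent that greedily descends any known goal-dependent score, provided every non-target state has a neighbor with a lower score. No metric structure is required.

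The factor 2 in Theorem 4 is necessary, even for randomized assistants.

**Theorem 5.** *For all $k,h\ge1$ and $D\ge3$, there is an SCMDP with $b=1$ and $D^h$ equally likely goals in which every assistant needs at least $(2-3k/D)h$ clicks in expectation. For $D=\lceil k\log k\rceil$ and $k\to\infty$, this is $(2-o(1))\log|G|/\log k$.*

*Proof.* Take a complete $D$-ary tree of depth $h$, directed away from the root $s_0$, with a goal at each leaf. Subdivide each edge once, and add an edge from every other state back to the root. The agent refuses on ties. It stays on the path to its goal, and makes $2h$ clicks less the total saving, where a shortcut spanning $e$ edges saves $e-1$.

By averaging, we may assume that the assistant is deterministic. Two goals that both visit a state $s$ rank the ancestors of $s$ identically, so by induction they make the same choices up to $s$. Each state therefore has a single menu.

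Let $\mu(s)$ be the mass of the goals below $s$. A shortcut from $s$ to a descendant $u$ is used with probability at most $\mu(u)=\mu(s)D^{-i}$ for some $i$. It saves at most $2i-1$ clicks if $s$ is a branching state, and at most $2i$ if $s$ is a subdividing state. Its expected saving is thus at most $\mu(s)/D$ or $2\mu(s)/D$ respectively. The masses of each kind of state sum to $h$, so the total expected saving is at most $3kh/D$. □

### 3.4 Stochastic Environments

When $b>1$, the agent's own actions improve its position only on average, and an unlucky outcome can undo its progress. However, some *possible* outcome of each action it takes is an improvement. To exploit this we look for a state that few goals can improve on in the same way. Let
$$P(x,u)=\{g:J_g(u)<J_g(x)-1\}$$
be the set of goals that must accept $u$ when it is offered alone at $x$.

**Lemma 3.** *Let $p$ be a distribution on $G$, let $s$ be the current state, and let $0<\varepsilon\le1/3$. At least one of the following holds.*

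1. *There is a $(1-\varepsilon)$-test of at most two clicks that uses one shortcut per click.*
2. *There is a state $x$ with $p(P(x,u))<\varepsilon$ for all $u\in W$, such that either $x=s$ or $p(P(s,x))\ge\varepsilon$.*

*Proof.* Write $x\to u$ if $p(P(x,u))\ge\varepsilon$, and let $X=\{s\}\cup\{x:s\to x\}$.

Suppose that some $x\in X$ has an arrow $x\to u$ for which the goals with $J_g(u)\le J_g(x)-1$ have mass at most $1-\varepsilon$. Offer $x$, unless $x=s$, and once the agent is at $x$ offer $u$. Refusing $x$, refusing $u$ and accepting $u$ each eliminate mass at least $\varepsilon$. This gives the first alternative.

Otherwise, every arrow from a state of $X$ lowers $J_g$ by at least 1 for goals of mass more than $1-\varepsilon$. Let $x\to u\to u'$ with $x,u\in X$. Then $J_g(u')\le J_g(x)-2$ for goals of mass more than $1-2\varepsilon\ge\varepsilon$, so $x\to u'$. Taking $x=s$ shows that no arrow leaves $X$. The relation is thus transitive and irreflexive on the finite set $X$, and some $x\in X$ has no outgoing arrow. □

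**Theorem 6.** *Every SCMDP has a deterministic assistant that uses one shortcut per click and has regret at most $6b\,\ell(g)+2$, whatever the outcomes of the actions.*

*Proof.* Put $\varepsilon=1/(2b+1)$. We construct a $(1-\varepsilon)$-test of at most three clicks. The claim then follows from Lemma 1 and $\log(1+1/(2b))\ge1/(2b)$.

We may assume the second alternative of Lemma 3. Offer $x$ unless $x=s$. A refusal completes the test. Once the agent is at $x$, offer nothing twice, and let $a$ and $a'$ be its two actions.

We claim that $g\in P(x,z)$ for some possible outcome $z$ of $a$ or $a'$. If this fails for $a$, then every outcome of $a$ has $J_g\ge J_g(x)-1$. Their mean is $J_g(x)-1$, so all of them attain this value. Then $a'$ has value $J_g(x)-2$, and one of its outcomes proves the claim.

The consistent goals therefore lie in at most $2b$ sets $P(x,z)$, whose total mass is less than $2b\varepsilon=1-\varepsilon$. □

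Randomization and larger menus improve this bound as follows.

**Theorem 7.** *Every SCMDP has a randomized assistant under which, for each goal $g$, the expected number of clicks is*
$$O\!\left(\left\lceil\frac bk\right\rceil\left(1+\frac{\ell(g)}{\log(k+b)}\right)\right).$$

The assistant collects the possible outcomes of a few actions and then lets the agent run an elimination tournament among them. Appendix B gives the details. The constant is absolute, and we have not tried to make it small. The bound is optimal in all three parameters.

**Theorem 8.** *Let $k,b\ge1$ and $n\ge3(k+b)$. Over SCMDPs with at most $n$ goals, the worst-case value of the optimal expected number of clicks is*
$$\Theta\!\left(\left\lceil\frac bk\right\rceil\frac{\log n}{\log(k+b)}\right).$$

*Proof.* The upper bound follows from Theorem 7. If $b\le k$, the lower bound follows from Theorem 5 with $D=3k$ and $h=\lfloor\log n/\log D\rfloor$.

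Let $b>k$ and $h=\lfloor\log n/\log b\rfloor$. The states are the strings of length at most $h$ over $b$ symbols, and $s_0$ is the empty string. The goal is a uniformly random string of length $h$. Each state has one action. It appends a uniformly random symbol, except at length $h$, where it returns to $s_0$. Ties are broken by a fixed order. By symmetry, $J_g(u)$ depends only on the length of $u$ and the length of its common prefix with $g$.

Call each offered or entered state a *probe*, so that a click makes at most $k+1$ probes. Fix the random bits of the assistant and the environment. Each probe is then determined by the common prefix lengths of the earlier probes. An *$i$-guess* is a probe of length at least $i$ that agrees with $g$ on the first $i-1$ symbols. It is *correct* if it also agrees on symbol $i$.

Fix all symbols of $g$ except the $i$th. Until the first correct $i$-guess, the probes follow a sequence that does not depend on that symbol. The episode cannot end without a correct $i$-guess, so at least $(b-1)/2$ incorrect ones are made on average. A probe is an incorrect $i$-guess for at most one $i$. Hence the expected number of clicks is at least
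$$\frac{h(b-1)}{2(k+1)}\ge\frac h{16}\left\lceil\frac bk\right\rceil. \qquad\square$$

## 4. Discussion and Related Work

The framework, the comparison with an oracle, and the device of tracking the prior mass of the consistent goals come from Fern et al. (2014). In their entropy bound, a refusal is both the only source of regret and a guaranteed source of information. In an SCMDP, many clicks can pass without any information, and the main task is to prevent this.

The closest entropy bounds concern *hotlink assignment*, in which fixed shortcuts are added to a web site (Bose et al., 2000). For directed trees, Douïeb and Langerman (2010) obtain $1.141\mathcal H+1$ expected clicks with one link per page, and $2\mathcal H/\log(k+1)+1$ with $k$ links. Their single-link constant is better than ours on those trees. Theorem 4 extends their $k$-link rate asymptotically to every directed graph, by letting the links depend on the history. Theorem 5 shows that this rate is optimal for large $k$.

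An assistant that draws its shortcut from a distribution depending only on the current state is a small-world augmentation in the sense of Kleinberg (2000). Fraigniaud, Lebhar, and Lotker (2006) constructed undirected graphs on which no such augmentation makes greedy routing polylogarithmic. Theorem 2 needs only $O(\log|W|)$ clicks on the same graphs, so the two results together show that the use of history is essential. Karbasi, Ioannidis, and Massoulié (2015) give entropy bounds for greedy routing and for search by comparisons, which depend on a doubling constant of the goal distribution. Our bounds have no geometric parameter.

Emamjomeh-Zadeh, Kempe, and Singhal (2016) study a searcher that may query any vertex and learn an edge toward the target. They show that $\log|W|$ queries suffice in undirected graphs, while a directed cycle needs $|W|-1$. They recover the logarithmic bound in directed graphs when exact distances are also revealed. Our assistant sees no distances and cannot choose where the agent stands.

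The committees of Lemma 2 were introduced by Elkind, Lang, and Saffidine (2015). The first $O(1/j)$ bound is due to Jiang, Munagala, and Wang (2020), and would serve equally well asymptotically. The transitivity step in Lemma 3 adapts the classical observation that majorities above two thirds cannot form a three-cycle.

## 5. Summary and Future Work

We asked whether an assistant that offers shortcuts can bound the user's total effort by the entropy of the goal. In deterministic environments it can, with one shortcut per click, although the usual myopic heuristics fail. We also found the optimal leading constant for large menus and the optimal order of growth in stochastic environments.

The exact constant for a single shortcut remains open. For deterministic agents and assistants, the worst-case coefficient of $\log|G|$ lies between $3/2$ and $2$. Another direction is to handle agents that err at a high rate, such as Boltzmann agents, since Corollary 1 is useful only when mistakes are infrequent. Finally, we have not evaluated these policies with human users.

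## Appendix A. Proof of Theorem 3

Let $\Gamma_0$ be a single target state, which is also its entry. The graph $\Gamma_h$ has a directed path of six edges from its entry to a state $x_0$, and a directed cycle $x_0,x_1,x_2,x_3$. Each $x_i$ has an edge to the entry of its own copy of $\Gamma_{h-1}$. We call these four copies the *parts*. The start $s_0$ is the outermost entry, and every other state gets an edge to $s_0$. Ties are broken by a fixed order.

Since $J_g$ decreases at every click, an offer inside a part is refused by all goals outside that part. Since every path into a part uses its entry, all goals of a part respond identically while the agent and the offer are outside it.

Suppose that all goals of some copy of $\Gamma_i$, with $i\ge1$, are consistent, and that the agent is at its entry or outside it. We show that an adversary can answer three clicks so that the same then holds for one of its parts. Repeating this forces $3h=\frac32\log|G|$ clicks.

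First note what happens when the agent has not reached the cycle and is at least five edges from $x_0$. All goals of the copy then give the same response to any offer outside the parts. In particular, they all accept any state of the cycle.

If the first offer is inside a part, the adversary discards that part. The agent remains at least five edges from $x_0$, so the second click costs at most one more part.

If the first offer is outside the parts, all four parts survive it. At the second click, at most one part has an own action that differs from the others. Among the other three, either one contains the offer and two refuse it, or each accepts or refuses as a whole. So two parts give the same response.

In both cases two whole parts survive two clicks, and the agent is outside both. At the third click, the adversary keeps one that does not contain the offer. The agent ends at its entry or outside it. □

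## Appendix B. Proof of Theorem 7

Let $r=\lceil b/k\rceil$ and $m=\max(k,r)$, so that $m\le k+b\le2m^2$. If $m$ is below an absolute constant, Theorem 6 suffices. We therefore assume that $m$ is large, and put $\varepsilon=m^{-1/2}$ and $h=\lceil\log(9r)\rceil$. The assistant maintains a distribution $p$, initially $I_G$, and works in phases of four steps.

**Step 1: setting thresholds.** If $k\ge r$, offer the set $M$ of Lemma 2 with $j=k$, and let $\tau_g=\min_{u\in M}J_g(u)$ for each goal $g$.

If $k<r$, apply Lemma 3. Under its first alternative, run the test, condition $p$ on the consistent goals, and end the phase. We call such a phase *short*. Under its second alternative, offer $x$ and let $\tau_g=J_g(x)-1$.

In every phase that is not short, the set $Q(u)=\{g:J_g(u)<\tau_g\}$ has mass at most $\varepsilon$ for each state $u$. Moreover, the option that the agent has just chosen has value at most $\tau_g+1$.

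From now on $g$ is the true goal. Call a state $u$ *good* if $J_g(u)<\tau_g$, and *excellent* if $J_g(u)<\tau_g-1$.

**Step 2: collecting candidates.** Offer nothing for eight further clicks. Let $L$ list all possible outcomes of the nine options chosen so far in the phase. Then $|L|\le9rk$.

We claim that with probability at least $3/4$, the episode ends or $L$ contains an excellent state. Let $s_t$ be the state after click $t$ of the phase, and let $Z_t=J_g(s_t)-\tau_g+1$. Let $E_t$ be the event that click $t$ is made and that none of the first $t$ options has an excellent outcome. This event is determined before $s_t$ is drawn, and $Z_t\ge0$ on it.

Step 1 gives $\mathbb E[Z_1\mathbf 1_{E_1}]\le2$. For $2\le t\le9$, the Bellman equation gives
$$\mathbb E[Z_t\mathbf 1_{E_t}]=\mathbb E[(Z_{t-1}-1)\mathbf 1_{E_t}]\le\mathbb E[Z_{t-1}\mathbf 1_{E_{t-1}}]-\Pr(E_t).$$
Summing yields $8\Pr(E_9)\le2$, which proves the claim.

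**Step 3: shortening the list.** While the list has more than one state, make the following *pass*.

- Split the list into $d=\lceil|L|/k\rceil$ menus, and offer them in uniformly random order.
- Before each of these clicks, privately and independently *mark* the current state with probability $q=\min(1,4h/d)$.
- Replace the list by the last shortcut of each maximal run of consecutive acceptances in the pass.

The new list has at most $\lceil d/2\rceil$ states. There are thus at most $h$ passes, which use at most $18r+h\le22r$ clicks. Let $F$ consist of the final list and all marked states. Then $\mathbb E|F|\le4h^2+1$.

Consider a pass whose list contains an excellent state, and fix a menu containing it. If the agent accepts from that menu, it moves to an excellent state. Further acceptances only lower $J_g$, so the next list also contains an excellent state. If the agent refuses, its current state has $J_g$ at most 1 above that of an excellent state, and so is good. Say that the pass *fails* if this refusal occurs and no good state has been marked in the pass so far.

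To bound the probability of failure, fix the relative order of the other menus and the random bits of the agent and the environment. The position $I$ of the special menu is uniform on $\{1,\dots,d\}$. On the event $I\ge t$, the state $z_t$ before click $t$ of the pass, if the episode lasts that long, does not depend on $I$ or on the marks. Let $t_1<t_2<\cdots$ be the times at which $z_t$ is good. Failure requires that $I=t_i$ for some $i$, and that no mark is made at times $t_1,\dots,t_i$. Its probability is therefore at most
$$\frac1d\sum_{i\ge1}(1-q)^i\le\frac1{4h}.$$
By a union bound, some pass fails with probability at most $1/4$. If the initial list contains an excellent state and no pass fails, then the episode ends or $F$ contains a good state.

**Step 4: updating the distribution.** Let $U=\bigcup_{u\in F}Q(u)$, so that $p(U)\le\varepsilon|F|$. If $p(U)>0$, replace $p$ by $\frac12p+\frac12p(\cdot\mid U)$.

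**Counting clicks.** Define the *gain* of a phase to be the increase in $\log p(g)$. If the episode ends during the phase, define it to be $\frac13\log m$ instead. Since $p(g)\le1$, the total gain never exceeds $\ell(g)+\frac13\log m$.

A phase that is not short uses at most $31r$ clicks, and its gain is always at least $-1$. By Markov's inequality, $|F|\le4(4h^2+1)$ with probability at least $3/4$. Combining this with Steps 2 and 3, with probability at least $1/4$ either the episode ends, or $g\in U$ and $F$ satisfies this bound. In the latter case the gain is at least
$$\log\frac1{8(4h^2+1)\varepsilon}\ge\frac13\log m,$$
because $h=O(\log m)$ and $m$ is large. The expected gain is therefore at least $\frac1{12}\log m-1\ge\frac1{13}\log m$.

A short phase occurs only when $m=r$. It uses at most two clicks and gains at least $\varepsilon\ge(\log m)/r$.

Thus, conditioned on the past, every phase has expected gain at least $(\log m)/(403r)$ times its expected length. Summing over the first $T$ phases and letting $T\to\infty$, the expected number of clicks is at most
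$$403\,r\left(\frac{\ell(g)}{\log m}+\frac13\right).$$
Since $\log m=\Theta(\log(k+b))$, the theorem follows. □

## References

Bao, X., Herlocker, J. L., & Dietterich, T. G. (2006). Fewer clicks and less frustration: Reducing the cost of reaching the right folder. In *Proceedings of the International Conference on Intelligent User Interfaces*, pp. 178–185.

Bose, P., Czyzowicz, J., Gąsieniec, L., Kranakis, E., Krizanc, D., Pelc, A., & Vargas Martin, M. (2000). Strategies for hotlink assignments. In *Proceedings of the International Symposium on Algorithms and Computation*, pp. 23–34.

Charikar, M., Lassota, A., Ramakrishnan, P., Vetta, A., & Wang, K. (2025). Six candidates suffice to win a voter majority. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:2411.03390.

Douïeb, K., & Langerman, S. (2010). Near-entropy hotlink assignments. *Algorithmica*, *58*(2), 221–244.

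Elkind, E., Lang, J., & Saffidine, A. (2015). Condorcet winning sets. *Social Choice and Welfare*, *44*(3), 493–517.

Emamjomeh-Zadeh, E., Kempe, D., & Singhal, V. (2016). Deterministic and probabilistic binary search in graphs. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:1503.00805.

Fern, A., Natarajan, S., Judah, K., & Tadepalli, P. (2014). A decision-theoretic model of assistance. *Journal of Artificial Intelligence Research*, *50*.

Fraigniaud, P., Lebhar, E., & Lotker, Z. (2006). A doubling dimension threshold Θ(log log n) for augmented graph navigability. In *Proceedings of the European Symposium on Algorithms*.

Jiang, Z., Munagala, K., & Wang, K. (2020). Approximately stable committee selection. In *Proceedings of the ACM Symposium on Theory of Computing*.

Karbasi, A., Ioannidis, S., & Massoulié, L. (2015). From small-world networks to comparison-based search. *IEEE Transactions on Information Theory*, *61*(6). arXiv:1107.3059.

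Kleinberg, J. (2000). The small-world phenomenon: An algorithmic perspective. In *Proceedings of the ACM Symposium on Theory of Computing*.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, *108*(2), 212–261.
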